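\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\xA}{\mathcal{A}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xa}{\mathbf{a}}
\newcommand{\xb}{\mathbf{b}}
\newcommand{\xX}{\mathbf{X}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Combinatorial Bandits with $K$ Simultaneous Actions: The Minimax Rate and a Policy That Is Pessimistic on Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial bandit problem with linear rewards, an action uses at most $L$ of $N$ bounded random variables with unknown means, and reveals those that it uses. We study the version in which $K$ distinct actions are played in each of $n$ slots and regret is measured against the $K$ best. For actions that are sets of exactly $L$ variables, we show that the minimax regret on the hardest action set is $\Theta(\sqrt{nKL(N+KH)})$, where $H=\ln(\binom NL/K)$. This holds for $2\le L\le N/4$, all $K\le\frac12\binom NL$, and $n$ at least a constant multiple of $N$. For $K\le\binom NL^{1/2}$, the rate is attained by a deterministic policy that keeps $O(N)$ numbers between slots. It values a variable optimistically the first time it is used in a slot and pessimistically afterwards. The same policy has logarithmic gap-dependent regret, in which $K$ enters only through the gaps and an additive term linear in $K$. In contrast, on the spanning trees of a large complete graph, every policy that ranks the actions by one weight vector per slot, with lexicographic tie-breaking, loses a factor of order $N^{1/4}/\sqrt{\ln N}$ for a suitable $K$ and large $n$.
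\end{abstract}

\section{Introduction}\label{sec:intro}

Many network tasks require choosing a matching, a path or a spanning tree when the edge weights are random and their means are unknown. Gai, Krishnamachari and Jain~\cite{Gai} cast these tasks as multi-armed bandits with linear rewards. There are $N$ random variables, and an action uses and reveals at most $L$ of them. Their LLR policy keeps statistics per variable, so its storage and regret are polynomial in $N$ even when there are exponentially many actions. For one action per slot, the optimal worst-case regret is now understood~\cite{Kveton,ABL}.

The same paper poses a second problem, in which $K$ different actions are played in every slot, as when traffic is spread over $K$ routes. Its LLR-K policy plays the $K$ actions with the largest indices. For coefficients in $[0,1]$, the regret bound proved there has order
\begin{equation}\label{eq:old}
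\left(\frac{L^3N\ln n}{\Delta_{\min}^2}+LK^{2L}N\right)\Delta_{\max},
\end{equation}
where $n$ is the number of slots and $\Delta_{\min},\Delta_{\max}$ are the extreme gaps.

The question behind this problem is whether $K$ simultaneous actions let us learn $K$ times faster. The difficulty is that actions overlap. A variable shared by all $K$ actions counts $K$ times in the reward but supplies only one sample. Moreover, the best actions under any given weights tend to be small modifications of each other. The $K$ best spanning trees, for instance, contain at most $L+K-1$ different edges, whereas $K$ trees could contain $KL$.

We determine the minimax rate of this problem. Let actions be sets of exactly $L$ variables, and put $H=\ln(\binom NL/K)$. If $2\le L\le N/4$, $K\le\frac12\binom NL$ and $n$ is at least a constant multiple of $N$, the optimal regret on the hardest action set is
\begin{equation}\label{eq:rate}
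\Theta\Big(\sqrt{nKLN}+K\sqrt{nLH}\Big),
\end{equation}
with absolute constants. The first term is the regret of $Kn$ actions played one after another. The second is unavoidable even if every variable is revealed in every slot. Learning is therefore $K$ times faster until the full-information limit is reached.

Our main tool is a deterministic policy, Learning with Pessimistic Reuse (LPR). It selects the $K$ actions one by one. A variable carries an upper confidence bound until some action of the current slot uses it, and a \emph{lower} confidence bound from then on. LPR attains (\ref{eq:rate}) whenever $K\le\binom NL^{1/2}$. For every action set with coefficients in $[0,1]$, every $K$ and every $n\ge2$, its regret is also
\begin{equation}\label{eq:gapintro}
O\left(\frac{LN\ln n+KL^2\ln(eN/L)}{\Delta}\right),
\end{equation}
where $\Delta>0$ is the gap between the $K$th and $(K+1)$st best actions. Each of the two terms is necessary when $2\le L\le N/4$, $K\le\binom{\lfloor N/2\rfloor}{\lfloor L/2\rfloor}$ and $\Delta\le L/16$. For the remaining values of $K$ in (\ref{eq:rate}), we give a randomized policy.

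We also show that ranking by a single index cannot achieve this speed-up. Consider the spanning trees of a large complete graph, with $K\le L$ and $n\ge NK$. Any policy that plays the top $K$ actions of a single weight vector, breaking ties lexicographically, has worst-case regret $\Omega(K\sqrt{nLN})$. This is $K$ times the optimal regret for one action. It applies to LLR-K with any confidence radius, and to Thompson sampling with one posterior draw per slot.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} fixes the model. The policy is described in Section~\ref{sec:policy} and analyzed in Section~\ref{sec:regret}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:app} gives matching bounds for three network problems. Section~\ref{sec:ext} treats very large $K$, matroid constraints and integer flows. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

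Lai and Robbins~\cite{Lai} found the optimal logarithmic regret for independent arms. Anantharam \emph{et al.}~\cite{Anantharam} extended it to several plays per slot. This is the case of single-variable actions, where no overlap can occur.

For one combinatorial action per slot, the bound of~\cite{Gai} was improved by Chen \emph{et al.}~\cite{Chen}. Kveton \emph{et al.}~\cite{Kveton} proved the tight order $LN\ln n/\Delta$, and Audibert \emph{et al.}~\cite{ABL} obtained regret $O(\sqrt{nLN})$. With full information the optimal order is $L\sqrt{n\ln(N/L)}$~\cite{Koolen}. Better gap-dependent bounds hold for independent variables~\cite{Combes,Wagenmaker}, which we do not assume. A set of $K$ actions can be viewed as one action with coefficients up to $K$. General results such as those of Wang and Chen~\cite{Wang} then apply, but with a coefficient of $\ln n$ that grows polynomially in $K$.

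The closest results allow the $K$ actions to coincide and compare them with the single best action. Della Vecchia and Cesari~\cite{Della} study cooperating agents who share semi-bandit feedback. One can also regard $K$ unconstrained plays as $K$ rounds with delayed feedback. The randomized policy of van der Hoeven \emph{et al.}~\cite{Hoeven} then gives regret $\sqrt{nKLN}+KL\sqrt n$ up to logarithmic factors, so this shape of bound is not new. Those results do not cover distinct actions, the top-$K$ benchmark or gap-dependent regret. For ordinary bandits with delay, Lancewicki \emph{et al.}~\cite{Lancewicki} show that UCB can be worse than elimination, which is related to our lower bound for single-index policies.

Discouraging parallel workers from repeating a pending choice is a familiar idea. It appears as virtual loss in tree search~\cite{Chaslot}, and as a shrinking bonus in batch Gaussian process optimization~\cite{Desautels}. LPR applies it to individual variables and reverses the sign of the bonus.

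Several ingredients of our proofs are borrowed. The upper index is the anytime MOSS index~\cite{MOSS,Degenne}, a version of which was used for single combinatorial actions in~\cite{Ye}. Subtracting a threshold from each confidence term follows~\cite{Wang}, and pairing chosen with optimal elements follows~\cite{Matroid}. Our randomized policy combines the hybrid regularizer of Zimmert and Seldin~\cite{Zimmert} with negatively correlated rounding~\cite{Srinivasan}; Wen~\cite{Wen} uses such rounding for graph feedback. The gap-dependent lower bounds adapt constructions from~\cite{Kveton,Mourtada}.

\section{Problem Formulation}\label{sec:form}

The vectors $\xX(t)\in[0,1]^N$, $t=1,2,\dots$, are i.i.d.\ with unknown mean $\theta$. The coordinates of one vector may be arbitrarily dependent. There is a known finite set $\xF\subset[0,1]^N$ of at least $K$ actions. The support $\xA_\xa=\{i:a_i\ne0\}$ of each action has at most $L$ elements, where $1\le L\le N$. We call $\xF$ \emph{$L$-uniform} if its members are binary vectors with exactly $L$ ones, and then identify them with sets.

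In slot $t$, a policy picks a set $S(t)\subseteq\xF$ of $K$ distinct actions. It earns $\sum_{\xa\in S(t)}\xa\cdot\xX(t)$ and observes $X_i(t)$ for every $i$ in the support of a chosen action. The \emph{load} $x_i(t)$ is the number of chosen actions whose support contains $i$.

Fix a set $S^*$ of $K$ actions with the largest means, and let $x^*$ be its load vector. The regret is
\begin{equation}
\Reg_n=\E\sum_{t=1}^n\Big(\sum_{\xb\in S^*}\xb\cdot\theta-\sum_{\xa\in S(t)}\xa\cdot\theta\Big).
\end{equation}
The \emph{minimax regret} of $\xF$ is the infimum over policies of the supremum of $\Reg_n$ over laws of $\xX(t)$.

Let $\Delta$ be the smallest positive value of $(\xb-\xa)\cdot\theta$ over $\xb\in S^*$ and $\xa\notin S^*$. If the $K$th and $(K+1)$st largest means differ, $\Delta$ is their difference. Let $\Delta_i\ge\Delta$ be the same minimum restricted to pairs with $i\in\xA_\xa$. An empty minimum is $\infty$.

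We write $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$. The letter $c$ denotes a positive absolute constant that may change between occurrences. Table~\ref{tab:not} lists the remaining notation.

\begin{table}[t]
\caption{Notation}\label{tab:not}
\centering\normalsize
\begin{tabular}{|ll|}
\hline
$m_i$: & number of earlier slots that revealed $X_i$.\\
$\hat\theta_{i,m}$: & mean of the first $m$ observations of $X_i$.\\
$\rho$: & $KL/N$.\\
$\beta$: & $\ln(N/L)$.\\
$\Lambda$: & $18N+KL(4+\beta)$.\\
$H$: & $\ln(\binom NL/K)$.\\[2pt]
\hline
\end{tabular}
\end{table}

\section{Policy Design}\label{sec:policy}

\subsection{Ranking by a Single Index}

Call $S\subseteq\xF$ \emph{separable} if some $w\in\mathbb R^N$ satisfies $\xa\cdot w>\xb\cdot w$ for all $\xa\in S$ and $\xb\in\xF\setminus S$. A \emph{single-index policy} plays a separable set in every slot after the first $N$. The vector $w$ may depend on the history and on randomization in any way. Lexicographic tie-breaking amounts to a small perturbation of $w$, so LLR-K with this tie-breaking is a single-index policy.

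\begin{theorem}\label{thm:index}
Let $\xF$ consist of the spanning trees of the complete graph on $2q$ vertices, so that $L=2q-1$ and $N=qL$. Let $q\ge2^{13}$, $K\le q^{q-2}$ and $n\ge NK$. For every single-index policy, there are independent Bernoulli edge weights under which
\[
\Reg_n\ge c\,KL\sqrt{\frac{nN}{L+K}}.
\]
\end{theorem}

The proof is in Section~\ref{sec:tree}. For $K=q$, this bound has order $q^{5/2}\sqrt n$, while the policy below has regret $O(q^2\sqrt{n\ln q})$. The ratio has order $N^{1/4}/\sqrt{\ln N}$.

\subsection{A Policy with Two Indices}

For $m\ge1$, define the radius $r_m(t)=\sqrt{(2/m)\ln^+(\rho t/m)}$ and the indices
\begin{align}
U_{i,m}(t)&=\min\{1,\ \hat\theta_{i,m}+r_m(t)\},\\
V_{i,m}&=\max\{0,\ \hat\theta_{i,m}-\sqrt{\beta/(2m)}\}.
\end{align}
Set $U_{i,0}(t)=1$ and $V_{i,0}=0$. Within a slot, we write $U_i$ and $V_i$ for the indices at $m=m_i$. The policy is Algorithm~\ref{alg:lpr}.

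\begin{algorithm}[ht]
\caption{Learning with Pessimistic Reuse (LPR)}\label{alg:lpr}
\begin{algorithmic}[1]
\State $m_i\gets0$ for all $i$;
\For{$t=1,2,\dots$}
\State $S\gets\emptyset$; \ $w_i\gets U_i$ for all $i$;
\For{$k=1$ to $K$}
\State Choose $\xa_k\in\xF\setminus S$ maximizing $\xa\cdot w$;\label{line:max}
\State $S\gets S\cup\{\xa_k\}$; \ $w_i\gets V_i$ for all $i\in\xA_{\xa_k}$;
\EndFor
\State Play $S$;
\State Add one sample to each observed variable;
\EndFor
\end{algorithmic}
\end{algorithm}

The first use of a variable in a slot buys a sample, so it receives an exploration bonus. Later uses buy nothing, and the lower index prevents one lucky estimate from attracting all $K$ actions. Pessimism can also make us reject an optimal action. However, it does so only through variables that are being observed in that very slot, so this loss shrinks each time it is paid.

LPR needs neither the horizon nor the gaps. Between slots it stores $2N$ statistics and the time. For binary actions, it can be run with at most $K^2N$ calls per slot to an oracle that maximizes an arbitrary linear function over $\xF$. Indeed, as in~\cite{Lawler}, the complement of $k-1\ge1$ binary vectors is a union of at most $(k-1)N$ subcubes. Each subcube can be searched with one call, by putting large positive or negative weights on its fixed coordinates.

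\section{Analysis of Regret}\label{sec:regret}

An analysis based on optimism alone charges a confidence radius for every use of a variable, and hence up to $K$ radii for one sample. Under LPR, the radius $r_m(t)$ is charged once per sample. The price of pessimism is weighted by the fixed loads $x_i^*$, which sum to at most $KL$.

\begin{theorem}\label{thm:lpr}
In the model of Section~\ref{sec:form}, LPR satisfies, for all $n\ge1$,
\begin{align}
\Reg_n&\le5\sqrt{nKL\Lambda},\label{eq:free}\\
\Reg_n&\le\sum_{i=1}^N\frac{32L\ln n}{\Delta_i}+\frac{8L\Lambda}{\Delta}.\label{eq:gap}
\end{align}
\end{theorem}

The proof rests on four estimates for a single variable. Whether $X_i(t)$ is observed is decided before it is drawn, so the successive observations of $X_i$ are i.i.d. We extend them to an infinite sequence by revealing all variables after slot $n$. No independence between different variables is used.

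\begin{lemma}\label{lem:sums}
For every $i$ and every $\delta>0$,
\begin{align}
\E\sum_{m\ge0}(U_{i,m}(n)-\theta_i-\delta)^+&\le\frac{4\ln(1+\rho n\delta^2)+10}{\delta},\label{eq:I}\\
\E\sum_{m\ge0}(V_{i,m}-\theta_i-\delta)^+&\le\frac{e^{-\beta}}{2\delta},\label{eq:II}\\
\E\sum_{m\ge0}(\theta_i-V_{i,m}-\delta)^+&\le\frac{\beta+2}{\delta},\label{eq:III}\\
\E\sum_{t\ge1}\sup_{m\ge0}(\theta_i-U_{i,m}(t)-\delta)^+&\le\frac{8}{\rho\delta}.\label{eq:IV}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $\xi_m=\hat\theta_{i,m}-\theta_i$. Hoeffding's maximal inequality~\cite{Hoeffding} states that, for either sign and $z\ge0$,
\begin{equation}\label{eq:hoef}
\Pr\{\exists\, m\le s:\ \pm m\xi_m\ge z\}\le e^{-2z^2/s}.
\end{equation}
Consequently, for $b\ge0$ and $\eta>0$,
\begin{multline}\label{eq:basic}
\sum_{m\ge1}\E\Big(\pm\xi_m-\sqrt{b/(2m)}-\eta\Big)^+\\
\le\int_\eta^\infty\sum_{m\ge1}e^{-b-2my^2}dy\le\frac{e^{-b}}{2\eta}.
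\end{multline}
Clipping the indices to $[0,1]$ does not increase any summand of the lemma. The summand with $m=0$ vanishes in (\ref{eq:II}) and (\ref{eq:IV}), and is at most $(1-\delta)^+\le1/(4\delta)$ in (\ref{eq:I}) and (\ref{eq:III}). Taking $b=\beta$ in (\ref{eq:basic}) gives (\ref{eq:II}).

For (\ref{eq:III}), bound the $m$th summand by
\[
(-\xi_m-\delta/2)^++\big(\sqrt{\beta/(2m)}-\delta/2\big)^+.
\]
The first parts have expected sum at most $1/\delta$ by (\ref{eq:basic}). The second parts sum to at most $\int_{\delta/2}^\infty\beta/(2y^2)\,dy=\beta/\delta$.

For (\ref{eq:I}), the same splitting leaves $\sum_m(r_m(n)-\delta/2)^+$. If $r_m(n)>y$, then $s=my^2/2$ satisfies $e^s-1\le se^s<\rho ny^2/2$. So there are at most $(2/y^2)\ln(1+\rho ny^2/2)$ such $m$. For $y\ge\delta/2$, this logarithm is at most $\ln(1+\rho n\delta^2)+2\ln(2y/\delta)$. Integrating over $y\ge\delta/2$ gives
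\begin{equation}\label{eq:radius}
\sum_{m\ge1}(r_m(n)-\delta/2)^+\le\frac{4\ln(1+\rho n\delta^2)+8}{\delta},
\end{equation}
and (\ref{eq:I}) follows.

For (\ref{eq:IV}), suppose that $\theta_i-U_{i,m}(t)>y>0$ for some $m\in[2^j,2^{j+1})$. Then $-m\xi_m>m(r_m(t)+y)$, and
\[
m^2(r_m(t)+y)^2\ge2^{j+1}\ln^+(\rho t/2^{j+1})+4^jy^2.
\]
By (\ref{eq:hoef}), this event has probability at most
\[
\min\big\{1,(2^{j+1}/(\rho t))^2\big\}\,e^{-2^jy^2}.
\]
The sum over $t\ge1$ is at most $2^{j+2}e^{-2^jy^2}/\rho$. Since $\sum_{j\ge0}2^je^{-2^jy^2}\le2/y^2$, the sum over $t$ and $j$ is at most $8/(\rho y^2)$. Integrating over $y\ge\delta$ proves (\ref{eq:IV}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lpr}]
Fix a slot. List $S^*$ as $\xb_1,\dots,\xb_K$ so that $\xb_k=\xa_k$ whenever $\xa_k\in S^*$. The regret of the slot is $\sum_kd_k$, where $d_k=(\xb_k-\xa_k)\cdot\theta$.

Let $w$ be the weight vector at step $k$, and let $O$ be the union of the supports of $\xa_1,\dots,\xa_{k-1}$. The action $\xb_k$ is still available in line~\ref{line:max}, so $\xb_k\cdot w\le\xa_k\cdot w$. As all coefficients lie in $[0,1]$,
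\begin{equation}\label{eq:pair}
d_k\le\sum_{i\in\xA_{\xa_k}}(w_i-\theta_i)^++\sum_{i\in\xA_{\xb_k}}(\theta_i-w_i)^+.
\end{equation}
The right side has at most $2L$ terms, which are of four kinds. The last column below bounds the number of terms of each kind that variable $i$ contributes in the whole slot.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Kind & Position of $i$ & Term & Count\\\hline
I & $\xA_{\xa_k}\setminus O$ & $(U_i-\theta_i)^+$ & $1$\\
II & $\xA_{\xa_k}\cap O$ & $(V_i-\theta_i)^+$ & $K$\\
III & $\xA_{\xb_k}\cap O$ & $(\theta_i-V_i)^+$ & $x_i^*$\\
IV & $\xA_{\xb_k}\setminus O$ & $(\theta_i-U_i)^+$ & $x_i^*$\\\hline
\end{tabular}
\end{center}
Kinds I, II and III occur only in slots where $X_i$ is observed. For each value of $m_i$ there is at most one such slot. Also, $U_{i,m}(t)\le U_{i,m}(n)$ for $t\le n$.

Call $(z-\delta)^+$ the \emph{excess} of a term $z$ over $\delta$. Multiply (\ref{eq:I})--(\ref{eq:IV}) by the respective counts and sum over $i$. We have $\sum_ix_i^*\le KL$, $KNe^{-\beta}=KL$ and $KL/\rho=N$. Hence the expected total excess in $n$ slots is at most
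\begin{equation}\label{eq:excess}
\frac{4N\ln(1+\rho n\delta^2)+\Lambda-KL}{\delta}.
\end{equation}

There are at most $2nKL$ terms in all, and $N\ln(1+\rho n\delta^2)\le nKL\delta^2$. Therefore $\Reg_n\le6nKL\delta+\Lambda/\delta$. Minimizing over $\delta$ gives (\ref{eq:free}).

For (\ref{eq:gap}), keep only the pairs with $d_k>0$. Use the threshold $\delta_i=\Delta_i/(4L)$ for terms of kind I, and $\delta=\Delta/(4L)$ for the others. Variables with $\Delta_i=\infty$ contribute no term of kind I to these pairs and are omitted from the sums below. Each threshold in (\ref{eq:pair}) is at most $d_k/(4L)$, so the thresholds add up to at most $d_k/2$. Thus $d_k$ is at most twice the total excess of its terms. As in (\ref{eq:excess}), and using $\delta_i\ge\delta$,
\[
\Reg_n\le\sum_i\frac{8\ln(1+\rho n\delta_i^2)}{\delta_i}+\frac{2(\Lambda-KL)}{\delta}.
\]
Since $\delta_i\le1/4$, the logarithm is at most $\ln n+\rho/16$. The parts $\rho/16$ contribute at most $KL/(2\delta)$ in total. This proves (\ref{eq:gap}).
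\end{IEEEproof}

\begin{remark}\label{rem:cost}
The proof uses only that the variables lie in an interval of length one. Applying it to $-\xX$ gives the same bounds for cost minimization. The first use of a variable then carries a low estimate of its cost and later uses carry a high one, both in $[0,1]$.
\end{remark}

\begin{remark}
Suppose that $S^*$ is the unique optimal set. Then the sum in (\ref{eq:gap}) can be restricted to variables with $x_i^*=0$, at the price of an instance-dependent additive constant. In particular, the regret is bounded if the $K$ best actions cover all variables.

To see this, fix $i$ with $x_i^*>0$. Its logarithmic term comes only from (\ref{eq:radius}). Over the slots $2^j\le t<2^{j+1}$ this contribution is $O(j+1)$, and it vanishes unless $m_i=O(j+1)$ at slot $2^j$. For large $j$, that requires at least $2^{j-1}$ earlier slots with $S(t)\ne S^*$, each costing at least $\Delta$. By (\ref{eq:gap}) and Markov's inequality, this has probability $O(j2^{-j})$. The expected contributions are therefore summable.
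\end{remark}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section apply to all policies, including randomized ones. A policy is \emph{consistent} if $\Reg_n=o(n^\alpha)$ for every $\alpha>0$ and every law.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c_0>0$ such that the following hold whenever $2\le L\le N/4$.

(a) If $K\le\frac12\binom NL$ and $n\ge c_0N$, some $L$-uniform $\xF$ has minimax regret at least $c\sqrt{nKL(N+KH)}$.

(b) If $K\le\binom{\lfloor N/2\rfloor}{\lfloor L/2\rfloor}$ and $0<\Delta\le L/16$, there are an $L$-uniform $\xF$ and finitely many laws with gap $\Delta$ that have two properties. For every policy and every $n$, one of these laws gives
\begin{equation}\label{eq:lowK}
\Reg_n\ge cK\min\{n\Delta,\ L^2\ln(N/L)/\Delta\}.
\end{equation}
For every consistent policy, each of them gives
\begin{equation}\label{eq:lowlog}
\liminf_{n\to\infty}\Reg_n/\ln n\ge cLN/\Delta.
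\end{equation}
\end{theorem}

We use the following standard facts~\cite[Chs.~14 and 15]{LS}. Let $P_0$ and $P_1$ differ only in one Bernoulli variable that is independent of the others. Let its mean be $\frac12$ under $P_0$ and $\frac12+\epsilon$ under $P_1$, where $\epsilon\le\frac14$. If a possibly stopped history contains $T$ observations of it, the divergence between the two laws of the history is at most $4\epsilon^2\E_0T$. Hence, for a function $f\in[0,1]$ of the history and an event $E$ determined by it,
\begin{align}
\E_1f&\le\E_0f+\sqrt{2\epsilon^2\E_0T},\label{eq:pinsker}\\
P_0(E)+P_1(E^c)&\ge\tfrac12e^{-4\epsilon^2\E_0T}.\label{eq:bh}
\end{align}
The likelihood ratio of $s$ complete slots has second moment $(1+4\epsilon^2)^s$ under $P_0$. So if $f\in[0,1]$ depends only on $s$ slots and on the policy's randomization, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
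\E_1f\le\sqrt{e^{4s\epsilon^2}\,\E_0f}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\ell=\lceil L/2\rceil$ and $q=\lfloor N/(2L)\rfloor$, so that $q\ge\max\{2,N/(4L)\}$. Take $q$ disjoint \emph{cores} of $\ell$ variables each. Among the remaining variables, take $K$ distinct \emph{tails} of size $\lfloor L/2\rfloor$. An action is the union of a core and a tail.

All variables outside the cores are zero. The variables of one core equal a common Bernoulli variable, and different cores are independent. Under $P_0$, all cores have mean $\frac12$. Under $P_z$, core $z$ has mean $\frac12+\epsilon$ instead, where $\epsilon=\Delta/\ell\le\frac18$. Let $p_z(t)$ be the fraction of the actions of slot $t$ that use core $z$. Under $P_z$, the slot has regret $K\ell\epsilon(1-p_z(t))$.

Since $\sum_zp_z(t)=1$, inequality (\ref{eq:chi}) and concavity give
\[
\frac1q\sum_z\E_zp_z(t)\le\sqrt{e^{4(t-1)\epsilon^2}/q}\le2^{-1/4}
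\]
whenever $t-1\le\ln q/(8\epsilon^2)$. Summing over these slots proves (\ref{eq:lowK}), because $N/L\le q^3$.

Next fix $z$ and another core $y$, and let $T_y$ count the slots in which $y$ is observed. Compare $P_z$ with the law obtained from it by raising the mean of $y$ to $\frac12+2\epsilon$. Let $E$ be the event $\sum_{t\le n}p_y(t)>n/2$. The total loss is at least $nK\Delta/2$ on $E$ under the first law, and on $E^c$ under the second. By (\ref{eq:bh}), the two regrets sum to at least $(nK\Delta/4)e^{-16\epsilon^2\E_zT_y}$.

Consistency now forces $\E_zT_y\ge(1-o(1))\ln n/(16\epsilon^2)$. As $\Reg_n\ge\Delta\sum_{y\ne z}\E_zT_y$, the left side of (\ref{eq:lowlog}) is at least $(q-1)\ell^2/(16\Delta)\ge cLN/\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(a)]
We prove the two terms of (\ref{eq:rate}) separately.

\emph{First term.} If $K>N/2$, then $KH\ge cN$ and the second term dominates. Otherwise there are enough tails for the construction above. Use it with $\epsilon^2=q/(32Kn)$. At most $K$ cores are observed in a slot, so (\ref{eq:pinsker}) gives
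\[
\frac1q\sum_z\E_zp_z(t)\le\frac1q+\sqrt{\frac{2\epsilon^2Kn}{q}}\le\frac34.
\]
For some $z$, the regret is thus at least $nK\ell\epsilon/4\ge c\sqrt{nKLN}$.

\emph{Second term.} Let $\xF$ contain all $L$-subsets. Let $\Gamma(w)$ be the sum of the $K$ largest values of $\xa\cdot w$ over $\xF$, and let $g$ be a standard Gaussian vector in $\mathbb R^N$. We first show that
\begin{equation}\label{eq:width}
\E\,\Gamma(g)\ge cK\sqrt{LH}.
\end{equation}

If $H\le L\ln2$, put $r=2$ and $h=\lfloor H/\ln2\rfloor$. Otherwise put $h=L$ and $r=\lfloor\min\{e^{H/L},N/L\}\rfloor$. In the latter case $e^{H/L}\le eN/L$, so $e^{H/L}\le2er\le r^4$. In both cases,
\[
1\le h\le L,\quad 2\le r\le N/L,\quad H/4\le h\ln r\le H.
\]
Write $L=L_1+\dots+L_h$ with integers $L_j\ge L/(2h)$. Independently of $g$, draw $rh$ disjoint sets uniformly at random, $r$ of them of size $L_j$ for each $j$. For each $j$, keep the set with the largest sum of $g$. Let $\xa$ be the union of the kept sets.

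Each of the $r^h$ possible unions is a uniform $L$-subset. So, given $g$, the action $\xa$ takes any one value with probability at most $r^h/\binom NL\le1/K$. It follows that $\E[\xa\cdot g\mid g]\le\Gamma(g)/K$. The expected maximum of $r$ independent standard Gaussians is at least $c\sqrt{\ln r}$. Therefore $\E[\xa\cdot g]\ge c\sum_j\sqrt{L_j\ln r}\ge c\sqrt{LH}$, which proves (\ref{eq:width}).

Now draw $u=g/\sqrt n$. Let $Y_i(t)$ be $u_i$ plus independent standard Gaussian noise, and let $X_i(t)$ indicate that $Y_i(t)>0$. Given $u$, the variables are independent and Bernoulli, with
\[
\big|\theta_i-\tfrac12-u_i/\sqrt{2\pi}\big|\le|u_i|^3.
\]
The conditional mean $\hat u$ of $u$ given $Y(1),\dots,Y(n)$ is distributed as $g/\sqrt{2n}$. The load $x(t)$ is a function of these data and of independent randomization, even if all variables are revealed. Hence
\[
\E[x(t)\cdot u]=\E[x(t)\cdot\hat u]\le\E\,\Gamma(g)/\sqrt{2n},
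\]
whereas $\E\,\Gamma(u)=\E\,\Gamma(g)/\sqrt n$.

Every load vector sums to $KL$, and $\E\max_i|g_i|^3\le(\sum_i\E g_i^6)^{1/2}=\sqrt{15N}$. The regret averaged over $u$ is therefore at least
\[
cK\sqrt{nLH}-2KL\sqrt{15N/n}.
\]
For $n\ge c_0N$ with $c_0$ large enough, the subtracted term is at most half of the first.
\end{IEEEproof}

\begin{remark}
If $L\le N/4$ and $K\le\binom NL^{1/2}$, then $H\ge L\beta/2$ and $\beta>1$, so $\Lambda\le18(N+KH)$. In this range, the bound (\ref{eq:free}) for LPR matches Theorem~\ref{thm:lower}(a).
\end{remark}

\section{Applications}\label{sec:app}

We now show that LPR is also minimax optimal, up to a constant, on standard instances of the three network problems of~\cite{Gai}. The lower bounds here need only independent edge weights. For $L$-uniform sets, replacing $X_i$ by $1-X_i$ converts rewards to costs.

Call an $L$-uniform $\xF$ \emph{rich} if $q=N/L$ is an integer and the following holds. There are $G$ disjoint groups of $q$ variables, with $L/4\le G\le L$. Let $Z$ contain one uniform variable from each group, chosen independently. Let $\nu(Z)$ be the $K$th largest value of $|\xA_\xa\cap Z|$ over $\xa\in\xF$. We require that $\E\,\nu(Z)\ge3G/4$.

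\begin{theorem}\label{thm:rich}
Let $\xF$ be rich, $q\ge2^{13}$, $n\ge q$ and $B\ge L$. Consider a policy that always makes at most $Bn$ observations of variables in $n$ slots. For some independent Bernoulli variables,
\begin{equation}\label{eq:rich}
\Reg_n\ge cKL\Big(\sqrt{nN/B}+\sqrt{n\ln q}\Big).
\end{equation}
In particular, the minimax regret of $\xF$ is $\Theta(\sqrt{nKLN}+KL\sqrt{n\ln q})$, and LPR attains this order.
\end{theorem}

\begin{IEEEproof}
Give mean $\frac12+\epsilon$ to the variables of $Z$ and mean $\frac12$ to all others. The regret of slot $t$ is at least $\epsilon(K\nu(Z)-\sum_{i\in Z}x_i(t))$.

Fix $t$ and put $\tau=8Bn/G$. Call a group \emph{ordinary} if it received at most $\tau$ observations before slot $t$ and has total load at most $32K$ in slot $t$. Each condition fails for at most $G/8$ groups. Let $E_i$ be the event that the group of $i$ is ordinary and $x_i(t)\ge K/8$. Then
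\[
\sum_{i\in Z}x_i(t)\le\frac{3KG}{8}+K\sum_{i\in Z}\mathbf 1\{E_i\}.
\]
Suppose that $\Pr(E_z)\le\frac14$ for the random member $z$ of $Z$ in each group. Then the regret averaged over $Z$ is at least $n\epsilon KG/8\ge n\epsilon KL/32$. We verify this condition for two values of $\epsilon$.

Fix a group, and condition on the members of $Z$ in the other groups. Let $P_i$ be the law with $z=i$, and let $P_0$ be the law in which the whole group has mean $\frac12$. At most $256$ of the events $E_i$ in the group can occur together, so $\sum_iP_0(E_i)\le256$.

First, stop the history at slot $t$, or at the first earlier slot whose chosen set would bring the group above $\tau$ observations. The set chosen in the stopping slot is recorded, but its feedback is not. This history determines $E_i$ and contains at most $\tau$ observations of the group. By (\ref{eq:pinsker}),
\[
\frac1q\sum_iP_i(E_i)\le\frac{256}{q}+\sqrt{\frac{2\epsilon^2\tau}{q}}\le\frac14
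\]
for $\epsilon^2=q/(128\tau)\ge N/(4096Bn)$.

Second, by (\ref{eq:chi}), the same average is at most $(256e^{4n\epsilon^2}/q)^{1/2}$. This equals $\frac14$ for $\epsilon^2=\ln(q/4096)/(4n)\ge c\ln q/n$.

Both values of $\epsilon$ are at most $\frac14$, and the larger one gives (\ref{eq:rich}). Every policy satisfies the hypothesis with $B=KL$, so the last claim follows from (\ref{eq:free}).
\end{IEEEproof}

\subsection{Maximum Weighted Matching}

Suppose that $M$ users are assigned to distinct channels out of $Q\ge M$. Then $L=M$ and $N=MQ$. As groups, take the edges at each of $G=\lceil M/2\rceil$ users. The expected number of different channels in $Z$ is at least $G-\binom G2/Q\ge3G/4$, and $Z$ contains a matching with one edge for each of these channels. Extend this matching to all $G$ users. It can then be completed in $(Q-G)!/(Q-M)!$ ways, so $\xF$ is rich for all $K$ up to that number.

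For such $K$ and $n\ge Q\ge2^{13}$, the minimax regret is
\[
\Theta\big(M\sqrt{nKQ}+KM\sqrt{n\ln Q}\big).
\]
LPR runs in time polynomial in $M$, $Q$ and $K$ per slot.

\subsection{Shortest Path}

In any graph, the cost version of LPR uses nonnegative edge costs (Remark~\ref{rem:cost}). Line~\ref{line:max} can thus be solved by listing the $k$ shortest simple paths~\cite{Yen}.

For a matching lower bound, take a chain of $L$ stages with $q$ parallel links in each. Using $\lceil L/2\rceil$ stages as groups shows that $\xF$ is rich for $K\le q^{\lfloor L/2\rfloor}$. For such $K$ and $n\ge q\ge2^{13}$, the minimax regret is $\Theta(L\sqrt{nKq}+KL\sqrt{n\ln q})$.

\subsection{Minimum Spanning Tree}\label{sec:tree}

Split the $2q$ vertices of a complete graph into two halves. Each vertex of the first half defines a group, consisting of its $q$ edges to the second half. Together with any of the $q^{q-2}$ spanning trees of the second half, $Z$ forms a spanning tree. So $\xF$ is rich for $K\le q^{q-2}$. For such $K$ and $n\ge q\ge2^{13}$, the minimax regret is $\Theta(q\sqrt{nKq}+Kq\sqrt{n\ln q})$.

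\begin{IEEEproof}[Proof of Theorem~\ref{thm:index}]
Let $S$ be a set of $K$ trees separated by $w$, and let $T\in S$ have maximum weight. Take $A\in S$ and an edge $i\in A\setminus T$. By the symmetric exchange property~\cite{Brualdi}, there is $j\in T\setminus A$ such that $A-i+j$ and $T-j+i$ are both spanning trees. Then
\[
w(T-j+i)=w(A)+w(T)-w(A-i+j)\ge w(A),
\]
so $T-j+i\in S$. Different edges $i$ give different members of $S\setminus\{T\}$. Hence the trees of $S$ contain at most $L+K-1$ edges in total.

Including its first $N$ slots, a single-index policy makes at most $(L+K-1)n+NKL\le(2L+K)n$ observations. Apply Theorem~\ref{thm:rich} with $B=2L+K$.
\end{IEEEproof}

\section{Extensions}\label{sec:ext}

\subsection{Very Large $K$}

When $K$ approaches $\binom NL$, distinctness forces the load to spread over the variables, and the regret per action falls. The next result captures this effect. Together with Theorem~\ref{thm:lower}(a), it proves (\ref{eq:rate}) in the whole stated range.

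\begin{theorem}\label{thm:all}
Let $\xF$ be $L$-uniform and $K<\binom NL$. There is a randomized policy that knows $n$ and satisfies
\[
\Reg_n\le\sqrt{8nKLN}+K\sqrt{2nLH}.
\]
The bound also holds for the expected regret against the best fixed $K$ actions on any fixed sequence in $[0,1]^N$.
\end{theorem}

\begin{IEEEproof}
It suffices to treat a fixed sequence and a fixed comparison set $S^*$ with load $x^*$. Every load vector sums to $KL$, so we may work with the losses $1-X_i(t)$. Let
\[
\mathcal P=\Big\{\sum_{\xa\in\xF}y_\xa\xa:\ 0\le y_\xa\le1,\ \sum_\xa y_\xa=K\Big\}.
\]
Put $\Psi(v)=\sum_i\psi(v_i)$, where
\[
\psi(s)=\frac s\eta\ln\frac s\rho-\frac4\gamma\sqrt s,\qquad
\psi''(s)=\frac1{\eta s}+\frac1{\gamma s^{3/2}}.
\]

In slot $t$, let $v(t)$ minimize $J_t(v)=\Psi(v)+\sum_{s<t}\hat\ell(s)\cdot v$ over $\mathcal P$, with $\hat\ell$ defined below. Variables that occur in no action are identically zero on $\mathcal P$ and are left out of the updates. All others have $v_i(t)>0$, because $\psi'(0+)=-\infty$.

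Choose weights $y$ representing $v(t)$. By~\cite{Srinivasan}, there is a random set of exactly $K$ actions that contains each $\xa$ with probability $y_\xa$, and each pair $\xa\ne\xb$ with probability at most $y_\xa y_\xb$. Play this set and define
\[
\hat\ell_i(t)=(1-X_i(t))\,x_i(t)/v_i(t).
\]
Given the past, $\E x_i(t)=v_i(t)$ and $\E x_i(t)^2\le v_i(t)+v_i(t)^2$. So $\hat\ell_i(t)$ is unbiased, with second moment at most $1+1/v_i(t)$.

Let $D_t$ be the Bregman divergence of $\Psi$ at $v(t+1)$ with base point $v(t)$. Optimality of $v(t)$ gives
\begin{align*}
\min J_{t+1}-\min J_t&\ge\hat\ell(t)\cdot v(t+1)+D_t\\
&\ge\hat\ell(t)\cdot v(t)-\sum_i\frac{\hat\ell_i(t)^2}{2\psi''(v_i(t))}.
\end{align*}
The second step holds coordinate by coordinate. It is immediate if $v_i$ increases, since $\hat\ell_i\ge0$. If $v_i$ decreases by $d$, its divergence is at least $\psi''(v_i(t))d^2/2$, since $\psi''$ is decreasing.

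The last sum has conditional expectation at most
\[
\tfrac12\sum_i\big(\eta v_i(t)+\gamma\sqrt{v_i(t)}\big)\le\tfrac12\big(\eta KL+\gamma\sqrt{NKL}\big).
\]
Sum over $t$ and use $\min J_{n+1}\le J_{n+1}(x^*)$. The expected regret is then at most
\begin{equation}\label{eq:ftrl}
\Psi(x^*)-\min_{\mathcal P}\Psi+\frac n2\big(\eta KL+\gamma\sqrt{NKL}\big).
\end{equation}

The numbers $\lambda_i=x_i^*/\rho$ have mean one. By Maclaurin's inequality, the sum of $\prod_{i\in A}\lambda_i$ over all $L$-subsets $A$ is at most $\binom NL$. The members of $S^*$ are distinct, so Jensen's inequality gives
\[
\frac1K\sum_ix_i^*\ln\lambda_i\le\ln\Big(\frac1K\sum_{A\in S^*}\prod_{i\in A}\lambda_i\Big)\le H.
\]
On $\mathcal P$ we also have $\sum_iv_i\ln(v_i/\rho)\ge0$ and $\sum_i\sqrt{v_i}\le\sqrt{NKL}$. Thus $\Psi(x^*)-\min\Psi\le KH/\eta+4\sqrt{NKL}/\gamma$. Taking $\eta=\sqrt{2H/(nL)}$ and $\gamma=\sqrt{8/n}$ in (\ref{eq:ftrl}) completes the proof.
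\end{IEEEproof}

\subsection{Users with Different Action Sets}

Distinctness is a special case of a matroid constraint. Let $\xF$ now be a labelled family, in which different labels may carry the same vector. Require $S(t)$ to be a base of a given matroid of rank $K$ on $\xF$, and let $S^*$ be an optimal base. In the definitions of $\Delta$ and $\Delta_i$, keep only the pairs for which $S-\xa+\xb$ is a base for some base $S$ that contains $\xa$ but not $\xb$.

\begin{theorem}
Restrict line~\ref{line:max} of LPR to the actions that keep $S$ independent. Then (\ref{eq:free}) and (\ref{eq:gap}) hold under any matroid constraint of rank $K$.
\end{theorem}

\begin{IEEEproof}
By Brualdi's theorem~\cite{Brualdi}, there is a bijection $\sigma:S(t)\to S^*$ that fixes $S(t)\cap S^*$ and makes every $S(t)-\xa+\sigma(\xa)$ a base. Hence $\xb_k=\sigma(\xa_k)$ is available at step $k$, and (\ref{eq:pair}) holds. The rest of the proof of Theorem~\ref{thm:lpr} is unchanged.
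\end{IEEEproof}

A partition matroid describes $K$ users who share observations and each choose from their own action set, such as the paths between their own terminals. LPR then needs one oracle call per user and slot.

\subsection{Integer Flows}

Consider a network with $v$ vertices, $N$ arcs, integer supplies and integer capacities at most $K$. In each slot the policy selects a feasible integer flow $x$, earns $x\cdot\xX(t)$, and observes the arcs with $x_i>0$. Regret is measured against an optimal flow $x^*$, and $\Delta$ is the smallest positive gap of a feasible integer flow. Costs are handled by Remark~\ref{rem:cost}.

Let $0<W\le NK$ bound $\sum_ix_i$ over the feasible flows. Define $\rho$, $\beta$ and $\Lambda$ with $W/K$ in place of $L$. In each slot, play an integer flow that maximizes
\begin{equation}\label{eq:flow}
\sum_i\big(U_i\min\{x_i,1\}+V_i(x_i-1)^+\big).
\end{equation}
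Since $V_i\le U_i$, this is one ordinary minimum-cost flow computation, with each arc split into a unit arc and a remainder.

\begin{theorem}
Under the rule (\ref{eq:flow}), for all $n\ge1$,
\[
\Reg_n\le\min\Big\{5\sqrt{nW\Lambda},\ \frac{16vN\ln n+4v\Lambda}{\Delta}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
By flow decomposition~\cite{Ahuja}, $x^*-x$ is a sum of unit cycle flows $f\in\{0,\pm1\}^N$. Each has at most $v$ arcs and agrees in sign with $x^*-x$. Both $x+f$ and $x^*-f$ are therefore feasible.

If $f_i=1$, let $w_i=U_i$ when $x_i=0$, and $w_i=V_i$ otherwise. If $f_i=-1$, let $w_i=U_i$ when $x_i=1$, and $w_i=V_i$ otherwise. Comparing $x$ with $x+f$ in (\ref{eq:flow}) gives $f\cdot w\le0$, so
\[
f\cdot\theta\le\sum_{i:f_i=-1}(w_i-\theta_i)^++\sum_{i:f_i=1}(\theta_i-w_i)^+.
\]
These terms are of kinds I--IV, with the same counts per slot, and the first three kinds occur only on observed arcs. There are at most $2W$ terms per slot. Hence (\ref{eq:excess}) holds with $W$ in place of $KL$, and the first bound follows as before.

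Since $f\cdot\theta$ is the gap of $x^*-f$, it is either zero or lies in $[\Delta,v]$. If some flow is suboptimal, we thus have $\delta=\Delta/(2v)\le\frac12$, and $\Reg_n$ is at most twice (\ref{eq:excess}). The second bound follows from $4N\ln(1+\rho n\delta^2)\le4N\ln n+W$.
\end{IEEEproof}

For a given gap, the coefficient of $\ln n$ does not depend on the capacities or the supplies. By comparison, the general bound of~\cite{Gai} grows with the square of the largest coefficient.

\section{Conclusion}\label{sec:conc}

We have determined, up to absolute constants, the worst-case regret of playing $K$ distinct $L$-subsets per slot, for $2\le L\le N/4$, $K\le\frac12\binom NL$ and $n\ge c_0N$. Simultaneous play speeds up learning linearly until the full-information limit, although a single index can miss this gain entirely. For $K\le\binom NL^{1/2}$, two indices per variable suffice: an optimistic one for its first use in a slot and a pessimistic one for every further use. The same rule replaces the factor $K^{2L}$ in (\ref{eq:old}) by an additive term linear in $K$.

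Our gap-dependent lower bound concerns the hardest action set, and we have not identified the exact coefficient of $\ln n$ for a given network and law. We also do not know whether one policy can combine (\ref{eq:gap}) with the guarantee of Theorem~\ref{thm:all} for arbitrary sequences. Finally, LPR selects its actions in turn. It would be useful to know how little coordination within a slot is enough to keep both bounds of Theorem~\ref{thm:lpr}.

\end{document}
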